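# Sparse Linear Auto-Encoders Are Nearly Optimal Among All Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear encoder with $O(k^2/\varepsilon)$ non-zero loadings can produce $k$ features from which the data are linearly reconstructed within a factor $1+\varepsilon$ of PCA. This leaves two questions:

1. Can a deep or nonlinear encoder do the same with a much shorter description?
2. When the data admit a much sparser encoder, can an efficient algorithm compete with it?

We show that both answers are no. For large $k$ and $0<\varepsilon\le\sqrt k$, encoders of any form need $\Omega(k^2/(\varepsilon+\varepsilon^2))$ bits, and sparse linear encoders with this many loadings, up to a constant, always suffice. Further, even when $k$ of the original variables nearly match PCA, it is NP-hard under randomized reductions to find any circuit of size $k^{2-\delta}$ that comes within a factor $k^{\delta/3}$ of PCA. For $3\le r\le k^{1-\delta}$, this determines the approximability of the best $r$-sparse encoder: the ratio is $\sqrt{k/r}$, up to a factor $O(\sqrt{\log k})$.

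## 1 Introduction

An encoder replaces a data point by a few features, and it is useful if the point can be recovered from them. When the recovery is linear, no encoder beats principal components analysis (PCA), however nonlinear it is (Bourlard and Kamp, 1988). The reason to use another encoder is that it may be *smaller*, and hence easier to store, evaluate and interpret. We ask how small an encoder can be while staying close to PCA.

Let $X\in\mathbb R^{n\times d}$ hold one data point in each row. An encoder is any map $f:\mathbb R^d\to\mathbb R^k$, and $f(X)\in\mathbb R^{n\times k}$ is the result of applying it to every row.

**Definition 1 (Information loss).** $\displaystyle \ell(f,X)=\min_{G\in\mathbb R^{k\times d}}\|X-f(X)G\|_F^2.$

The loss is at least $\mathrm{pca}(X)=\|X-X_k\|_F^2$, where $X_k$ is the best rank-$k$ approximation to $X$. A linear encoder $f(x)=H^{T}x$ is *$r$-sparse* if no column of $H$ has more than $r$ non-zeros.

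Magdon-Ismail and Boutsidis (2015) construct, for $r>5k$, an $r$-sparse encoder with
$$\mathbb E\,\ell(H,X)\le\Big(1+\frac{5k}{r-5k}\Big)\mathrm{pca}(X).\tag{1}$$
They prove this optimal among linear encoders, where cost is the number of variables used by all the features together. Their benchmark is PCA, and they leave a guarantee relative to the best $r$-sparse encoder as a challenge.

To compare encoders of different forms, we need a measure of size that covers both bits and real weights.

**Definition 2 (Capacity).** A family $\mathcal F$ of encoders has $\mathrm{cap}_m(\mathcal F)\le R$ if the following holds for all inputs $x_1,\dots,x_m$. The set $\{(f(x_1),\dots,f(x_m)):f\in\mathcal F\}$ is covered by the images of $P$ polynomial maps, each in $W\ge0$ real variables and of degree at most $\Delta\ge1$, where
$$\ln P+W\ln(m\Delta)\le R .$$

For example, the encoders described by $R$-bit strings, in any fixed language, have capacity at most $R$.

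> **Problem: Smallest encoder that matches PCA**
>
> Given $k$ and $\varepsilon$, how much capacity does a family need in order to contain, for every $X$, an encoder with $\ell(f,X)\le(1+\varepsilon)\,\mathrm{pca}(X)$? On inputs where far less is enough, can a small encoder be found in polynomial time?

### 1.1 Notation

We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of $A$, padded with zeros. The operator norm is $\|A\|_2$, the pseudo-inverse is $A^\dagger$, and $|x|$ is the Euclidean norm. A *Gaussian matrix* has independent $N(0,1)$ entries. The letters $c,C$, with or without subscripts, are positive absolute constants, and $o(1)$ refers to $k\to\infty$. We assume the usual measurability conditions of uniform convergence theory, which hold in all our examples. Throughout,
$$0<\varepsilon\le\sqrt k,\qquad \psi=\frac{k^2}{\varepsilon+\varepsilon^2},\qquad K=\max\{k,\lceil1/\varepsilon\rceil\},$$
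so that $k/2\le\psi\le K^3$.

### 1.2 Outline of Results

**Lower Bound for Arbitrary Encoders.** There is a random data matrix of size $\mathrm{poly}(K)$ on which every family of capacity at most $c\psi$ fails to come within $1+\varepsilon$ of PCA (Theorem 9). The encoders need not be continuous or computable. In particular, a linear network of any depth needs $\Omega(\psi/\log K)$ real weights, and a ReLU network of depth $L$ needs $\Omega(\psi/(L\log K))$.

**Hardness of Competing with the Best Sparse Encoder.** Let $k^\delta\le\alpha\le\sqrt k$. Under randomized reductions, it is NP-hard to tell the following two cases apart (Theorem 10):

- some $k$ columns of $X$ have loss at most $(1+3/k)\,\mathrm{pca}(X)$;
- every encoder in a given family of capacity $ck^2/\alpha^2$ has loss above $\alpha\,\mathrm{pca}(X)$.

It follows that the best $r$-sparse encoder is hard to approximate within $c\sqrt{k/(r\log k)}$. The smallest sparsity that achieves the factor $1+\varepsilon$ is hard to approximate within $k^{1-\delta}$ (Corollary 11).

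**Matching Sparse Linear Encoders.** To show that these bounds are nearly tight, we extend (1) to large $\varepsilon$. A linear encoder with $O(\psi)$ non-zeros always suffices and can be found in polynomial time (Theorem 12).

### 1.3 Discussion of Related Work

**Lower bounds for encoders.** The lower bound of Magdon-Ismail and Boutsidis comes from column subset selection (Boutsidis, Drineas and Magdon-Ismail, 2014). It forces a linear encoder to read $k/\varepsilon$ variables, which leaves room for a network with only $O(k/\varepsilon)$ weights. Kögler et al. (2024) study the benefits of nonlinearity and depth in a different setting, the compression of structured data.

Counting arguments bound the size of networks that approximate prescribed functions (Bölcskei et al., 2019). Here no function is prescribed, since the decoder is free. Moreover, different data sets occupy nearly disjoint regions of $\mathbb R^d$, so one nonlinear encoder can serve many of them. We know of no earlier lower bound of order $k^2$ for nonlinear encoders.

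**Hardness.** Sparse variance maximization is NP-hard (Magdon-Ismail, 2017), and it is hard within every constant under the small-set expansion hypothesis (Chan, Papailiopoulos and Rubinstein, 2016). Del Pia and Zhou (2026) treat several components. For information loss, the case $r=1$ is column subset selection. It is NP-complete (Shitov, 2021) and has no approximation scheme under the unique games conjecture (Çivril, 2014); see also Ipsen and Saibaba (2025). Foster, Karloff and Thaler (2015) prove hardness for sparse regression with a subpolynomial relaxation of the sparsity. Our gaps are polynomial in $k$ for both loss and size, and they do not depend on the form of the encoder.

**Techniques.** Our reduction follows an idea of Hirahara (2022), who hides secrets behind long random keys to prove that learning short programs is NP-hard. In our version the keys compete for the $k$ places in the bottleneck. The passage from nonlinear to linear encoders combines Gaussian integration by parts with the Fourier argument behind velocity averaging lemmas (Golse et al., 1988).

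## 2 Lower Bound for Arbitrary Encoders

We first convert an arbitrary encoder into a linear one while looking at only three directions of the principal subspace. A family of small capacity yields few such linear encoders. We then show that each of them is very unlikely to suit the directions that were not looked at.

### 2.1 Capacity

We use Warren's bound in the following form (Warren, 1968; Goldberg and Jerrum, 1995): $m$ polynomials of degree at most $\Delta$ in $W$ variables take at most $(8e\Delta m)^W$ sign patterns in $\{-,0,+\}^m$.

**Lemma 3.** *A finite family has $\mathrm{cap}_m(\mathcal F)\le\ln|\mathcal F|$. If $m\ge\max\{2,d,k,W\}$, then the feed-forward linear networks with at most $W$ weights have capacity $O(W\ln m)$. These include the linear encoders with $W$ non-zeros. The ReLU networks with at most $W$ weights and depth $L\le W$ have capacity $O(WL\ln m)$.*

*Proof.* For a finite family use constant maps. There are $m^{O(W)}$ ways to wire a network, and the outputs of a linear network have degree at most $W$ in its weights.

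For ReLU networks we argue as Bartlett, Maiorov and Meir (1998) do. Once the signs in the earlier layers are fixed on all $m$ inputs, the pre-activations of the next layer are at most $mW$ polynomials of degree at most $L$. Applying Warren's bound $L$ times gives $m^{O(WL)}$ polynomial pieces. ∎

**Lemma 4.** *Let $\mathrm{cap}_{2n}(\mathcal F)\le R$ with $n\ge\max\{4,d,k,N\}$. Fix $x_j,\xi_j\in\mathbb R^d$ for $j\le N$, and put $H_f=\frac1N\sum_j\xi_jf(x_j)^T$. There is a list of at most $e^{8R}$ subspaces of dimension at most $k$ such that, for every $f\in\mathcal F$, the orthogonal projector onto $\mathrm{range}(H_f)$ is within $1/n$, in operator norm, of the projector onto a member of the list.*

*Proof.* Let $e_i$ be the $i$th elementary symmetric function of the eigenvalues of $HH^T$. The rank of $H$ is the largest $j$ with $e_j>0$, and the projector onto its range is
$$\frac1{e_j}\sum_{i=1}^j(-1)^{i-1}e_{j-i}\,(HH^T)^i .$$
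On each of the $P$ pieces in Definition 2, the numerators and denominators are polynomials of degree at most $2k\Delta$. The signs of at most $n^6$ such polynomials determine the rank and locate every entry of the projector in a grid of spacing $1/(dn)$. Keep one subspace for each sign pattern that occurs. There are at most $P(16ek\Delta n^6)^W\le e^{8R}$ of them. ∎

### 2.2 Linear Encoders from Arbitrary Encoders

Consider data $x=A\zeta+\xi$, where $\zeta$ is uniform on $[-1,1]^p$ and $\xi\sim N(0,I_d)$ is independent of $\zeta$. It would be natural to replace $f$ by its best linear approximation. That approximation depends on all of $A$, so its description may be long even when that of $f$ is short. The following procedure sees $A$ only through three vectors.

> **Algorithm to linearize an encoder**
>
> **Inputs:** $f$, $A\in\mathbb R^{d\times p}$, $N$. **Output:** $H_f\in\mathbb R^{d\times k}$.
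>
> 1. Let $\eta=1/(8p)$. Draw $u_0$ uniformly from $[-1+2\eta,1-2\eta]^p$, and $u_1,u_2$ uniformly from $[-1,1]^p$.
> 2. For $j=1,\dots,N$, draw $y_j$ uniformly from $[-\eta,\eta]^2$ and $\xi_j\sim N(0,I_d)$. Set $\zeta_j=u_0+y_{j1}u_1+y_{j2}u_2$ and $x_j=A\zeta_j+\xi_j$.
> 3. Return $H_f=\frac1N\sum_j\xi_jf(x_j)^T$.

All draws are independent, and we call them the *probe*. The points $x_j$ are determined by the probe and by $Au_0,Au_1,Au_2$.

**Lemma 5 (Linearization).** *Let $\Lambda$ be a sufficiently large integer with $\Lambda\ge\max\{\|A\|_2,d,p,1/\lambda\}$, and let $N=\Lambda^8$. Suppose that $G,T$ are matrices with $\|T\|_2\le1$, and that $e(x)=G^Tf(x)-T^Tx$ satisfies*
$$\mathbb E\min\{|e(x)|^2,\,100N\lambda\}\le\lambda.\tag{2}$$
*Then, with probability at least $1/2$ over the probe, $Y=H_fG$ satisfies*
$$\|Y-T\|_F\le4\sqrt\lambda,\qquad\|A^T(Y-T)\|_F\le41p^{3/2}\sqrt\lambda .$$

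The point of the lemma is that the second bound does not grow with $\|A\|_2$.

*Proof.* Each $\zeta_j$ lies in $[-1,1]^p$, and its density is at most $(1-2\eta)^{-p}\le4/3$ times the uniform one. Let $\bar e$ equal $e$ where $|e|^2\le100N\lambda$, and zero elsewhere. By (2), $\mathbb E|\bar e(x)|^2\le\lambda$ and $\Pr[e(x)\ne\bar e(x)]\le1/(100N)$. So, except with probability $1/75$, $Y$ equals
$$\bar Y=\frac1N\sum_j\xi_j\big(T^Tx_j+\bar e(x_j)\big)^T .$$
Given $u=(u_0,u_1,u_2)$, the summands are independent with mean $T+J$, where $J=\mathbb E[\xi_1\bar e(x_1)^T\mid u]$.

*Sampling error.* We have $\mathbb E|\xi|^2|x|^2=O(\Lambda^4)$. Since $\mathbb E|\bar e|^4\le100N\lambda^2$, Cauchy–Schwarz gives $\mathbb E|\xi|^2|\bar e|^2=O(d\sqrt N\lambda)=O(\Lambda^5\lambda)$. Hence $\mathbb E\|\bar Y-T-J\|_F^2=O(\lambda/\Lambda^3)$. Except with probability $O(1/\Lambda)$,
$$\|\bar Y-T-J\|_F\le\sqrt\lambda/\Lambda .$$

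*The size of $J$.* Given $u$, the coordinates of $\xi_1$ are orthonormal random variables. Bessel's inequality gives $\|J\|_F^2\le\mathbb E[|\bar e(x_1)|^2\mid u]$, so $\mathbb E\|J\|_F^2\le4\lambda/3$.

*The size of $A^TJ$.* The function $\phi(\zeta)=\mathbb E_\xi\,\bar e(A\zeta+\xi)$ is smooth. Differentiating the Gaussian density gives $\nabla\phi(\zeta)=A^T\,\mathbb E_\xi[\xi\,\bar e(A\zeta+\xi)^T]$. Let $\phi_0$ equal $\phi$ on $[-1,1]^p$ and zero outside, so that $\int|\phi_0|^2\le2^p\lambda$. Define
$$g(\zeta)=\mathbb E_y\,\phi_0(\zeta+y_1u_1+y_2u_2),\qquad y\text{ uniform on }[-\eta,\eta]^2 .$$
Then $A^TJ=\nabla g(u_0)$ almost surely. With $\mathrm{sinc}\,t=\sin t/t$, the Fourier transform of $g$ is
$$\hat g(\omega)=\hat\phi_0(\omega)\,\mathrm{sinc}(\eta\langle\omega,u_1\rangle)\,\mathrm{sinc}(\eta\langle\omega,u_2\rangle).$$
The variable $\eta\langle\omega,u_i\rangle$ has density at most $1/(2\eta\|\omega\|_\infty)$, and $\int\mathrm{sinc}^2=\pi$. Since $u_1$ and $u_2$ are independent,
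$$\mathbb E\,|\omega|^2|\hat g(\omega)|^2\le\frac{\pi^2|\omega|^2}{4\eta^2\|\omega\|_\infty^2}|\hat\phi_0(\omega)|^2\le16\pi^2p^3|\hat\phi_0(\omega)|^2 .$$
By Plancherel's theorem, $\mathbb E\int\|\nabla g\|_F^2\le16\pi^2p^32^p\lambda$. The density of $u_0$ is at most $\frac432^{-p}$, so $\mathbb E\|A^TJ\|_F^2\le211p^3\lambda$.

By Markov's inequality, $\|J\|_F\le3\sqrt\lambda$ and $\|A^TJ\|_F\le40p^{3/2}\sqrt\lambda$ both hold except with probability $0.3$. Adding the sampling error finishes the proof. ∎

### 2.3 The Hard Data

One construction serves both main theorems. The *plain model* gives the unconditional lower bound, and the *graph model* gives the reduction.

There is a constant $\gamma\in(0,1)$ for which the following problem is NP-hard. Given a graph with $\nu$ vertices and $m\ge1$ edges, and an integer $\kappa<\nu$, distinguish between two cases:

- *coverable:* some $\kappa$ vertices cover every edge;
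- *deficient:* every $\kappa$ vertices leave at least $\gamma m$ edges uncovered.

This follows from the hardness of approximating vertex cover in bounded-degree graphs (Papadimitriou and Yannakakis, 1991; Arora et al., 1998; see Petrank, 1994). By adding isolated vertices, we may take $\nu$ larger than any given constant.

In the graph model we require $\nu^4\le\varepsilon\le\sqrt k$ and set
$$q=\Big\lfloor\frac{k}{\varepsilon\nu^2}\Big\rfloor,\qquad s=\kappa q,\qquad k_0=k-s .$$
Thus $q\ge\nu^2$ and $s\le\nu q\le k/(\varepsilon\nu)$. We distribute the indices $1,\dots,k_0$ among the edges as evenly as possible. In the plain model there are no vertices, $s=0$ and $k_0=k$. In both models $k$ is sufficiently large, and
$$d_0=K^3,\quad a=K^2,\quad M=K^{11},\quad\Lambda=K^{14},\quad N=\Lambda^8,\quad n=N^3 .$$

> **Algorithm to generate the data**
>
> 1. Draw a $k_0\times d_0$ Gaussian matrix $\Phi$. For each index $i$ and each endpoint $v$ of its edge, draw $g_{i,v}\sim N(0,I_q)$.
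> 2. To generate a point $x\in\mathbb R^d$, draw $z$ uniformly from $[-1,1]^{k_0}$ and, for each vertex $v$, draw $w_v$ uniformly from $[-1,1]^q$. Add independent $N(0,1)$ noise to each of:
>    - the *main* variables $M\Phi^Tz$;
>    - the *locked* variables $Ma(z_i+\langle g_{i,v},w_v\rangle)$;
>    - the *key* variables $Ma\,w_v$.
> 3. Let the diagonal matrix $D$ fix the main variables and multiply the others by $K^{-16}$. The rows of $X$ are $n$ independent copies of $Dx$, all using the same draws from step 1.

The plain model has only main variables. Put $\zeta=(z,(w_v)_v)\in\mathbb R^p$, where $p\le2k$. Then $d\le2K^3$ and
$$x=MB^T\zeta+\xi,\qquad B=\begin{bmatrix}\Phi&aS&0\\0&a\Gamma&aI\end{bmatrix}.$$
Here $S=[S_v]_v$, and $\Gamma$ is block diagonal with blocks $\Gamma_v$. For each locked variable $(i,v)$, the matrix $S_v$ has the $i$th standard basis vector as a column, and $\Gamma_v$ has $g_{i,v}$.

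Call $B$ *typical* if all $k_0$ singular values of $\Phi$ lie in $[\frac12\sqrt{d_0},2\sqrt{d_0}]$ and every $\|\Gamma_v\|_2\le3\sqrt k$. By the standard bounds for Gaussian matrices, this has probability $1-o(1)$. Let $T\in\mathbb R^{d\times k_0}$ be $\Phi^\dagger$ padded with zero rows. For typical $B$,
$$\|B\|_2\le K^3,\qquad BT=\begin{bmatrix}I\\0\end{bmatrix},\qquad DT=T,\qquad\|T\|_2^2\le\frac4{d_0},\qquad\|T\|_F^2\le\varepsilon .$$

The covariance of a row is $\Sigma=D(\frac{M^2}3B^TB+I)D$. The locked and key variables contribute at most $1$ to its trace. Apply Chebyshev's inequality to the empirical second moments of $(\sqrt3\zeta,\xi)$. With probability $1-o(1)$,
$$(1-\tfrac1K)\Sigma\preceq\tfrac1nX^TX\preceq(1+\tfrac1K)\Sigma .\tag{3}$$
This implies
$$(1-\tfrac1K)\,n(d_0-k)\le\mathrm{pca}(X)\le2nd_0 .\tag{4}$$
The lower bound uses $\Sigma\succeq D^2$. The upper bound comes from projecting onto the row space of $[\Phi\;0\;0]$.

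**Lemma 6.** *Fix a typical $B$ and a family with $\mathrm{cap}_{2n}(\mathcal F)\le K^3$. With probability $1-o(1)$ over the rows, the following holds. For every $f\in\mathcal F$ with $\ell(f,X)\le(1+\varepsilon)\,\mathrm{pca}(X)$, there is a matrix $\tilde G$ such that $e(x)=\tilde G^Tf(Dx)-T^Tx$ satisfies (2) with $\lambda=10\varepsilon$.*

*Proof.* Assume (3). Let $G$ be an optimal decoder, and let $\Pi$ project onto its row space. Then
$$\ell(f,X)=\|X(I-\Pi)\|_F^2+\|X\Pi-f(X)G\|_F^2 .$$
The first term is at least $\mathrm{pca}(X)$, so by (4) the second is at most $2\varepsilon nd_0$.

The first term is also at most $nK^4$, so (3) gives $\|BD(I-\Pi)\|_F^2\le6K^{-18}$. The top block of $BD$ is $[\Phi\;\;K^{-14}S\;\;0]$, and $\|S\|_2\le\sqrt2$. Hence $\|[\Phi\;0\;0](I-\Pi)\|_2\le3K^{-9}$. As $T=[\Phi\;0\;0]^T(\Phi\Phi^T)^{-1}$, we get $\|(I-\Pi)T\|_2\le K^{-11}$. With $\tilde G=GT$,
$$\|XT-f(X)\tilde G\|_F\le\sqrt{nK^4}\,K^{-11}+\sqrt{8\varepsilon n}\le3\sqrt{\varepsilon n}.$$
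So $|e|^2$ averages at most $9\varepsilon$ over the sample.

To pass to the expectation, consider the sets $\{x:|\tilde G^Tf(Dx)-T^Tx|^2>t\}$ as $f$, $\tilde G$ and $t$ vary. In Definition 2 we may assume $\ln\Delta\le K^3$. By Warren's bound, these sets cut out at most
$$P(64e\Delta n)^{W+k^2+1}=e^{O(K^5)}$$
subsets of any $2n$ points. By the inequality of Vapnik and Chervonenkis (1971), all their empirical frequencies are within $\theta=1/(1000N)$ of their probabilities, except with probability $4e^{O(K^5)}e^{-n\theta^2/8}=o(1)$. Integrating over $0\le t\le100N\lambda$ bounds the left side of (2) by $9\varepsilon+\varepsilon$. ∎

### 2.4 A Fixed Linear Encoder Rarely Works

We use a theorem of Szarek (1991). If $\Omega$ is a $j\times j$ Gaussian matrix and $1\le l\le j/2$, then
$$\Pr\big[\sigma_{j+1-l}(\Omega)>C_1l/\sqrt j\,\big]\le Ce^{-cl^2}.$$

**Lemma 7.** *Let $\Omega$ be a $b\times(b+s)$ Gaussian matrix, let $\mu>0$, and suppose $0\le s\le c_0b/(1+\mu)$. Then*
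$$\Pr\big[\|\Omega^\dagger\|_F^2\le\mu\big]\le C\exp\Big(-\frac{cb^2}{\mu+\mu^2}\Big).$$

*Proof.* Take $c_0<\min\{1/80,\,1/(4C_1^2)\}$. Suppose first that $\mu\le1/20$. Since $\|\Omega\|_F\|\Omega^\dagger\|_F\ge b$, the event forces $\|\Omega\|_F^2\ge b^2/\mu$. We have $\mathbb E\exp(\|\Omega\|_F^2/4)\le2^{b^2}$, so this has probability at most $e^{-b^2/(5\mu)}$.

Now let $\mu>1/20$ and $t=\lfloor c_0b/\mu\rfloor$, so that $s\le t\le b/4$. If $t=0$, the claim holds by the choice of $C$. Otherwise add $s$ Gaussian rows to $\Omega$, which can only increase its singular values, and apply Szarek's theorem with $l=s+t$. Except with probability $Ce^{-ct^2}$, the $t$ smallest of the $b$ singular values of $\Omega$ are at most $2C_1t/\sqrt b$. In that case $\|\Omega^\dagger\|_F^2\ge b/(4C_1^2t)>\mu$. ∎

Call a subspace $U\subseteq\mathbb R^d$ *informative* if $B$ is typical and $U$ contains the columns of a matrix $Y$ with
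$$\|Y\|_F\le14\sqrt\varepsilon,\qquad\Big\|BY-\begin{bmatrix}I\\0\end{bmatrix}\Big\|_F\le K^{-8}.\tag{5}$$

**Lemma 8.** *Consider the plain model, or the graph model with a deficient instance. Fix $u_0,u_1,u_2\in\mathbb R^p$ and condition on $B^Tu_0,B^Tu_1,B^Tu_2$. Then any fixed subspace $U$ of dimension at most $k$ is informative with probability at most $Ce^{-c_1\psi}$.*

*Proof.* Write $u_j=(z^j,(w_v^j)_v)$. The conditioning fixes $\Phi^Tz^j$ and $\Gamma_v^Tw_v^j$. In the directions orthogonal to the $z^j$ and the $w_v^j$, the matrices $\Phi$ and $\Gamma_v$ remain independent and Gaussian.

Enlarge $U$ to dimension $k$, and let $Q\in\mathbb R^{d\times k}$ be an orthonormal basis. Let $Q_0$ be its rows at the main variables. Let $Q_v$ and $Q_v'$ be its rows at the locked and key variables of $v$. The two blocks of $BQ$ are
$$B_1=\Phi Q_0+a\sum_vS_vQ_v,\qquad B_2=a\,\big(\Gamma_vQ_v+Q_v'\big)_v .$$
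If $U$ is informative, then $\|B_1\|_2\le K^3$ and some $Y_1\in\mathbb R^{k\times k_0}$ satisfies
$$\|Y_1\|_F\le14\sqrt\varepsilon\le K,\qquad\|B_1Y_1-I\|_2\le K^{-8},\qquad\|B_2Y_1\|_2\le K^{-8}.\tag{6}$$
In the graph model put $h=\lfloor\gamma k/(8\nu)\rfloor$, so that $h\ge2s$. Call a vertex *open* if $\sigma_h(Q_v)>K^{-5}$. This depends only on $U$.

**Case 1: more than $\kappa$ vertices are open.** The idea is that the $s$ spare features cannot cancel so many keys.

By (6), $|Y_1y|\ge|y|/(2K^3)$ for all $y$. So $B_2$ has norm at most $2K^{-5}$ on the range of $Y_1$, which has dimension $k-s$. Thus $\sigma_{s+1}(B_2/a)\le2K^{-7}$.

Choose $\kappa+1$ open vertices. For each, let $O_v$ have $q-3$ orthonormal columns orthogonal to $w_v^0,w_v^1,w_v^2$. Stack the matrices $O_v^T(\Gamma_vQ_v+Q_v')$ into a matrix $F$. It has $s+t\le k$ rows, where $t=q-3(\kappa+1)\ge q/2$. The rows are independent, and each is a fixed vector plus $Q_v^Tg$ with $g$ standard Gaussian.

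If $U$ is informative, then $\sigma_{s+1}(F)\le2K^{-7}$. Every matrix has $s$ rows whose span gives squared Frobenius error at most $s+1$ times the best rank-$s$ error (Deshpande et al., 2006). Hence there are $s$ rows of $F$ whose span is within $2K^{-6}$ of each of the other $t$ rows.

There are at most $K^t$ choices of these $s$ rows. Fix one and condition on the chosen rows. After projecting away their span, $Q_v^T$ still has at least $h-s\ge h/2$ singular values above $K^{-5}$. So each other row is within $2K^{-6}$ of the span with probability at most $(2/K)^{h/2}$, independently. The total probability is at most
$$\big(K(2/K)^{h/2}\big)^t\le e^{-hq}\le e^{-\psi}.$$
The last step uses $hq\ge\gamma k^2/(32\varepsilon\nu^3)\ge k^2/\varepsilon^2$, which holds because $\varepsilon\ge\nu^4$ and $\nu$ is large.

**Case 2: at most $\kappa$ vertices are open, or the model is plain.** The idea is that a constant fraction of $z$ must now be read from the main variables.

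Let $I_0$ be the set of indices whose edge has no open endpoint; in the plain model take all indices. In the graph model, deficiency gives $|I_0|\ge\gamma m\lfloor k_0/m\rfloor\ge\gamma k/2$. For each vertex that is not open, let $\hat Q_v$ be the best rank-$(h-1)$ approximation to $Q_v$.

Consider the vectors in $\mathbb R^{k_0}$ that are supported on $I_0$, orthogonal to $z^0,z^1,z^2$, and orthogonal to the ranges of these $S_v\hat Q_v$. They form a subspace of dimension $b\ge\gamma k/4$. Let $Z$ be an orthonormal basis for it, and $Z_\perp$ one for its complement. We have $Z^TS_v=0$ for open $v$, and $\|Z^TS_vQ_v\|_2\le K^{-5}$ for the others. Therefore
$$\|Z^TB_1-Z^T\Phi Q_0\|_2\le K^{-2}.\tag{7}$$

Condition also on $Z_\perp^T\Phi$. This fixes $B'=Z_\perp^TB_1$ and leaves $Z^T\Phi$ Gaussian. By (6), $\|B'Y_1Z_\perp-I\|_2\le K^{-8}$. So $U$ can be informative only if $B'$ has full row rank with smallest singular value at least $1/(2K)$, and we assume this. The kernel of $B'$ then has dimension $b+s$.

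Let $Y_2$ be the projection of $Y_1Z$ onto this kernel. Since $\|B'Y_1Z\|_2\le K^{-8}$, we have $\|Y_2-Y_1Z\|_2\le2K^{-7}$. With (6) and (7), this gives
$$\|Z^T\Phi Q_0Y_2-I\|_2\le K^{-8}+2K^{-4}+K^{-1}\le\tfrac12 .$$

Fix $O\in\mathbb R^{d_0\times(b+s)}$ with orthonormal columns whose span contains $Q_0\ker B'$. Then $\Omega=Z^T\Phi O$ is a Gaussian matrix. If $U$ is informative, the last display shows that $\Omega$ has a right inverse of Frobenius norm at most $28\sqrt\varepsilon$. Hence $\|\Omega^\dagger\|_F^2\le784\varepsilon$.

Lemma 7 applies with $\mu=784\varepsilon$, because either $s=0$, or $s\le k/(\varepsilon\nu)$ with $\varepsilon\ge1$ and $\nu$ large. It bounds the probability by $Ce^{-c_1\psi}$. ∎

### 2.5 Lower Bound on Capacity

**Theorem 9 (Lower bound for arbitrary encoders).** *Let $0<\varepsilon\le\sqrt k$. Draw $X$ from the plain model, or from the graph model with a deficient instance. Let $\mathcal F$ be any family of maps $\mathbb R^d\to\mathbb R^k$, fixed before the draw, with*
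$$\mathrm{cap}_{2n}(\mathcal F)\le\frac{c\,k^2}{\varepsilon+\varepsilon^2}.$$
*Then, with probability $1-o(1)$, every $f\in\mathcal F$ has $\ell(f,X)>(1+\varepsilon)\,\mathrm{pca}(X)$.*

*Proof.* Let $\mathcal E$ be the event that $B$ is typical and that, for some $f\in\mathcal F$ and some $\tilde G$, the error $\tilde G^Tf(Dx)-T^Tx$ satisfies (2) with $\lambda=10\varepsilon$. This event depends only on $B$. By Lemma 6, it suffices to show that $\Pr[\mathcal E]=o(1)$.

Draw an independent probe for $A=MB^T$. Composing with a fixed map on the input side does not increase capacity. So Lemma 4, applied to the maps $f\circ D$, gives a list of at most $e^{8c\psi}$ subspaces. The list depends only on the probe and on $B^Tu_0,B^Tu_1,B^Tu_2$. By Lemma 8, it contains an informative subspace with probability at most $Ce^{(8c-c_1)\psi}$.

Now fix $B\in\mathcal E$ with its $f$ and $\tilde G$. By Lemma 5, with probability at least $1/2$ the matrix $Y=H_{f\circ D}\tilde G$ satisfies
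$$\|Y\|_F\le\sqrt\varepsilon+4\sqrt{10\varepsilon}\le14\sqrt\varepsilon,\qquad\|B(Y-T)\|_F\le\frac{41(2k)^{3/2}\sqrt{10\varepsilon}}{M}\le K^{-9}.$$
Project $Y$ onto the member of the list that approximates $\mathrm{range}(H_{f\circ D})$. This does not increase $\|Y\|_F$, and it changes $BY$ by at most $K^4/n$. So (5) holds and that member is informative.

Hence $\frac12\Pr[\mathcal E]\le Ce^{(8c-c_1)\psi}$. Take $c=\min\{1,c_1/16\}$ and recall that $\psi\ge k/2$. ∎

**Comments.**

1. Only the family is fixed in advance. The encoder may be chosen after seeing $X$, with unlimited computation, and the decoder is not charged for.
2. The bounds for bits and for networks in Section 1.2 follow from Lemma 3, since $\ln n=O(\log K)$.
3. Some restriction on the decoder is necessary. If both maps were arbitrary, one feature could carry the interleaved digits of all the variables.

## 3 Competing with the Best Sparse Encoder

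When the graph has a small vertex cover, the same construction has an almost perfect encoder that just selects $k$ variables.

**Theorem 10 (Hardness for arbitrary encoders).** *Fix $\delta>0$ and a polynomial-time computable integer function $\alpha(k)$ with $k^\delta\le\alpha\le\sqrt k$ for large $k$. There is a randomized polynomial-time map from 3SAT formulas to pairs $(X,k)$ with the following properties. The matrix $X$ is rational, and the formula determines $k$ and the dimensions $n,d\le\mathrm{poly}(k)$.*

1. *If the formula is satisfiable, then with probability at least $0.9$ some $1$-sparse encoder has loss at most $(1+3/k)\,\mathrm{pca}(X)$.*
2. *If it is unsatisfiable and $\mathrm{cap}_{2n}(\mathcal F)\le ck^2/\alpha^2$, then with probability at least $0.9$ every $f\in\mathcal F$ has loss above $\alpha\,\mathrm{pca}(X)$.*

*Proof.* Map the formula to a coverable or deficient instance on $\nu$ vertices. Set $k=\nu^{\lceil4/\delta\rceil}$ and $\varepsilon=\alpha$, so that $\nu^4\le\varepsilon\le\sqrt k$ and $K=k$. Draw $X$ from the graph model. Since $\psi\ge k^2/(2\alpha^2)$, Theorem 9 gives part 2 with $1+\alpha$ in place of $\alpha$.

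For part 1, take a cover with $\kappa$ vertices. Select all $\kappa q$ of its key variables. For each index $i$, select one locked variable $x_{i,v}$ with $v$ in the cover. This makes $s+k_0=k$ variables. Writing $x_v$ for the key variables of $v$, the decoder undoes the scaling $D$ and forms
$$\frac{x_{i,v}-\langle g_{i,v},x_v\rangle}{a}=Mz_i+\frac{\xi_{i,v}-\langle g_{i,v},\xi_v\rangle}{a}.$$
For typical $B$, the last term has variance at most $10k^{-3}$. The decoder multiplies these estimates by $\Phi^T$ to reconstruct the main variables, and it outputs zero for the others. The expected squared error per row is at most
$$d_0+4d_0\cdot k\cdot10k^{-3}+1 .$$
By (3) and (4), the loss is at most $(1+2/k+O(k^{-2}))\,\mathrm{pca}(X)$.

Finally, round the entries to multiples of $2^{-k}$. Every entry contains independent Gaussian noise of standard deviation at least $k^{-16}$. So the rounded matrix can be sampled in polynomial time, up to total variation distance $o(1)$.

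Rounding moves $X$ by at most $2^{-k}\sqrt{nd}$ in Frobenius norm. By (4), this is exponentially small compared with $\sqrt{\mathrm{pca}(X)}$. Part 1 survives because its decoder has norm $\mathrm{poly}(k)$. For part 2, apply Theorem 9 to the maps $f\circ\mathrm{round}$. The features are then identical, so $\sqrt\ell$ and $\sqrt{\mathrm{pca}}$ each move by at most the rounding error, and the ratio stays above $\alpha$. ∎

**Corollary 11.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $0<\delta<1$. No randomized polynomial-time algorithm can do any of the following.*

1. *For a polynomial-time computable $r=r(k)$ with $1\le r\le k^{1-\delta}$, find an $r$-sparse encoder whose loss is within a factor $c\sqrt{k/(r\log k)}$ of the best $r$-sparse encoder, or even of the best $1$-sparse encoder.*
2. *For fixed $\varepsilon>0$, approximate within a factor $k^{1-\delta}$ the least $r$ for which some $r$-sparse encoder has loss at most $(1+\varepsilon)\,\mathrm{pca}(X)$.*
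3. *Given that some $k$ columns have loss at most $(1+3/k)\,\mathrm{pca}(X)$, find a Boolean circuit of size $k^{2-\delta}$ that maps each row to $k$ features, written in binary, with loss at most $k^{\delta/3}\,\mathrm{pca}(X)$.*

*Proof.* By Lemma 3, the $r$-sparse encoders have capacity $O(kr\log k)$. So Theorem 10 applies to them with $\alpha=\lfloor c_2\sqrt{k/(r\log k)}\rfloor$, which lies in $[k^{\delta/3},\sqrt k]$. Evaluating the loss of the returned encoder would distinguish the two cases, which proves part 1.

Taking $r=\lfloor k^{1-\delta}\rfloor$, the least sufficient sparsity is $1$ in one case and exceeds $k^{1-\delta}$ in the other. This proves part 2.

For part 3, there are $\exp(O(k^{2-\delta}\log k))$ circuits. Take $\alpha=\lceil k^{\delta/3}\rceil$ and again evaluate the output. ∎

## 4 Matching Sparse Linear Encoders

For small $\varepsilon$, the bound (1) already matches Theorem 9 up to a logarithm. For large $\varepsilon$ we use single variables for most features and apply (1) to the residual. The first step adapts the determinantal column selection of Belhadji, Bardenet and Chainais (2020).

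Let $V\in\mathbb R^{d\times k}$ hold the top $k$ right singular vectors of $X$. For a set $J$ of variables, let $V_J$ be the corresponding rows of $V$, and $X_J$ the corresponding columns of $X$.

> **Two-stage encoder algorithm**
>
> **Inputs:** $X$, $k<\mathrm{rank}(X)$, $0\le t<k$. **Output:** $H\in\mathbb R^{d\times k}$.
>
> 1. Sample a set $J$ of $k-t$ variables with probability proportional to $\det(V_JV_J^T)$.
> 2. Apply (1) to $X'=X-X_JX_J^\dagger X$, with $t$ features and sparsity $10t$, to obtain $H'$. Skip this step if $t=0$, and use PCA if $10t\ge d$.
> 3. Return the standard basis vectors indexed by $J$, together with the columns of $H'$.

Step 1 is volume sampling, which takes polynomial time (Deshpande and Rademacher, 2010).

**Theorem 12.** *For every $X$ and $k<\mathrm{rank}(X)$, a randomized polynomial-time algorithm finds:*

1. *for $0<\varepsilon\le\sqrt k$, a linear encoder with $O(\psi)$ non-zeros and expected loss at most $(1+\varepsilon)\,\mathrm{pca}(X)$;*
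2. *for $3\le r\le k$, an $r$-sparse encoder with expected loss $O(\sqrt{k/r})\,\mathrm{pca}(X)$.*

*Proof.* Let $E=X-X_k$, $j=k-t$ and $F=(V_JV_J^T)^{-1}V_J$. Since $X_J=XVV_J^T+E_J$,
$$X-X_JFV^T=XV(I-V_J^TF)V^T+(E-E_JFV^T).$$
The first term on the right has rank at most $t$. Project away the columns of $X_J$ and use $EV=0$ to get
$$\|X'-X'_t\|_F^2\le\|E\|_F^2+\mathrm{tr}\big(E_J^TE_J(V_JV_J^T)^{-1}\big).$$

The sum of the $j\times j$ principal minors of $VV^T+\theta E^TE$ is the $j$th elementary symmetric function of its eigenvalues. At $\theta=0$ it has value $\binom kj$ and derivative $\binom k{j-1}\|E\|_F^2$. Each non-zero minor contributes $\det(V_JV_J^T)$ times the trace above to the derivative, and the other minors contribute non-negatively. So the trace has expectation at most $\frac{k-t}{t+1}\|E\|_F^2$.

The span of the features is the orthogonal sum of the spans of $X_J$ and $X'H'$. Thus $\ell(H,X)=\ell(H',X')$, and (1) gives
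$$\mathbb E\,\ell(H,X)\le\frac{2(k+1)}{t+1}\,\mathrm{pca}(X).\tag{8}$$

For part 1, use (1) if $\varepsilon\le8$. Otherwise use (8) with $t=\lceil4k/\varepsilon\rceil$, which gives at most $k+10t^2=O(\psi)$ non-zeros.

For part 2, take $t=\lfloor\sqrt{kr}/8\rfloor$. If $t=0$ we are done. Otherwise give each column $h$ of $H'$ its own $g=\lfloor k/t\rfloor-1$ basis vectors from $J$, say $b_1,\dots,b_g$, and put $b_0=b_{g+1}=0$. Since $(g+1)(r-2)\ge kr/(6t)\ge10t$, we can write $h=h_0+\dots+h_g$ with at most $r-2$ non-zeros in each part. Replace $h,b_1,\dots,b_g$ by the $r$-sparse vectors
$$\theta h_i+b_{i+1}-b_i,\qquad i=0,\dots,g .$$
Their sum is $\theta h$, and their other partial sums are $b_i+O(\theta)$. Choosing $\theta>0$ small enough at most doubles the loss in (8). ∎

**Comments.**

1. On data of the size used in Theorem 9, the encoders of part 1 form a family of capacity $O(\psi\log K)$. No family improves on this by more than a factor $O(\log K)$.
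2. Part 2 matches Corollary 11(1) up to $O(\sqrt{\log k})$. For fixed $\varepsilon$, (1) approximates the least sparsity within $O(k)$, so the exponent in Corollary 11(2) is also optimal.

## 5 Discussion

Two choices in the formulation of Magdon-Ismail and Boutsidis might look like concessions: the encoder is linear, and it is compared with PCA rather than with the best sparse encoder. Neither costs much in the worst case. Depth and nonlinearity save at most a logarithmic factor in capacity. For $3\le r\le k^{1-\delta}$, switching to the weaker benchmark improves the ratio attainable in polynomial time by at most $O(\sqrt{\log k})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The logarithmic gaps remain open, as does the approximability for $r\ge k$. Our hard matrices have polynomial size and condition number, but the exponents are large and we have not tried to reduce them. It would also be interesting to know whether Theorem 9 extends to smooth nonlinear decoders.
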